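# A Short Proof for Fair Streaming Submodular Maximization over a Matroid Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** El Halabi, Fusco, Norouzi-Fard, Tardos and Tarnawski (2023) gave a two-pass $1/11.656$-approximation for monotone submodular maximization under a matroid constraint and fairness bounds, with the lower bounds relaxed by a factor of $2$. Their proof reduces the problem to a streaming algorithm for matroid intersection whose analysis needs the local ratio technique and matroid kernels. We give a short direct proof, with the slightly better ratio $1/11$. One rank formula turns the relaxed lower bounds into a matroid, and one run of a swapping rule finds the solution. Beyond basic matroid facts, we use only Rado's theorem and the unweighted matroid intersection algorithm.

## 1 Introduction

A summary of a large dataset should be informative, and it should represent each demographic group adequately. A common model measures information by a monotone submodular function $f$, gives each item a color, and asks for between $\ell_c$ and $u_c$ items of each color $c$. Further restrictions are expressed by a matroid. The resulting problem is called fair matroid monotone submodular maximization (FMMSM).

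El Halabi et al. (2023) introduced FMMSM in the streaming model. Their main algorithmic result, Theorem 1.3 of that paper, is a constant-factor approximation in two passes that meets half of each lower bound. Its proof has three steps.

1. An exchange argument shows that a small reservoir contains a feasible set, which is found by matroid intersection.
2. This set is cut into two halves. The multiple exchange theorem for matroid bases cuts the optimum into two corresponding parts.
3. Each half is extended by a separate run of the algorithm of Garg, Jordan and Svensson (2021).

Most of the work lies inside the third step. That algorithm combines local ratio weights, a pruning scheme to limit memory, and weighted matroid intersection. Its analysis rests on the kernel theorem of Fleiner (2001). Substituting the simpler swapping algorithm of Chakrabarti and Kale (2015) gives only the ratio $1/16$.

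### 1.1 Our contribution

We prove the theorem without this reduction. Below, $k$ is the rank of the matroid, $C$ is the number of colors, and $V_c$ is the set of items of color $c$.

**Theorem 1.1.** *FMMSM admits a deterministic polynomial-time streaming algorithm, with two passes and $O(k\cdot C)$ memory, whose output $S$ satisfies:*

*(i) $S$ is independent;*

*(ii) $\lfloor \ell_c/2\rfloor\le |S\cap V_c|\le u_c$ for every color $c$;*

*(iii) $f(S)\ge \mathrm{OPT}/11$.*

This is the original statement with $11$ in place of $11.656$.

The main observation is that the independent sets that leave room for $\lfloor \ell_c/2\rfloor$ further items of every color form a matroid. In this matroid, every set keeps at least half of its rank. We therefore need not compute a feasible set, split it, or split the optimum. Moreover, the factor $2$ now multiplies only one of the three terms that bound $\mathrm{OPT}$, rather than the whole bound. This saving is what lets an elementary swapping rule, analyzed in full below, replace the algorithm of Garg et al.

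The same proof also gives lower bounds $\lfloor(1-\varepsilon)\ell_c\rfloor$ with ratio $2\varepsilon/11$ (Section 3.3). We do not revisit the impossibility results or the other algorithms of El Halabi et al. (2023).

### 1.2 Related work

For a cardinality constraint, El Halabi et al. (2020) showed that the sets extendable to a fair solution form a matroid. They optimize over this matroid and complete the result with stored items. We follow that plan for a general matroid and relaxed bounds, storing the same items as the Fair-Reservoir algorithm of El Halabi et al. (2023). Our matroid is an instance of a classical construction, iterated principal truncation (Oxley, 2011, Section 7.3). See Backman, Eur and Simpson (2024) for its connection with Rado's theorem.

Our second pass fixes an item's weight on arrival and accepts the item if it outweighs what it displaces by a constant factor. This idea comes from Chakrabarti and Kale (2015), who build on Badanidiyuru Varadaraja (2011); see also Chekuri, Gupta and Quanrud (2015). From Garg et al. (2021) we take the ideas of keeping a separate independent set for each matroid and of integrating ranks over weight thresholds. To our knowledge, the use of the half-rank matroid for FMMSM, and the resulting proof, are new.

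Later work on FMMSM is mostly offline. El Halabi et al. (2024) extend the two-pass reduction to non-monotone objectives. Mahabadi, Sarkar and Tarnawski (2025) use random augmenting and alternating paths to obtain, in expectation, $(1-\varepsilon)\ell_c$ items of each color and value $0.499\,\varepsilon\cdot\mathrm{OPT}$. Chekuri et al. (2026) meet the bounds exactly, with ratio $\Omega(1/\log n)$ on $n$ items, in quasi-polynomial time.

## 2 Preliminaries

Let $V$ be a finite set. Let $f:2^V\to\mathbb R_+$ be monotone and submodular, with $f(\emptyset)=0$. We write $X+e$ and $X-e$ for adding and removing an element, and put $f(e\mid X)=f(X+e)-f(X)$. Thus $f(e\mid X)\ge f(e\mid X')\ge0$ whenever $X\subseteq X'$. For numbers $w(e)$ attached to elements, $w(X)$ denotes $\sum_{e\in X}w(e)$.

**Matroids.** We identify a matroid with its family $\mathcal I$ of independent sets, and use the following basic facts (Oxley, 2011).

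- An integer-valued set function $r$ is the rank function of a matroid if and only if it is monotone and submodular and satisfies $0\le r(X)\le|X|$. The independent sets are those with $r(X)=|X|$.
- A set $X$ *spans* $e$ if $r(X+e)=r(X)$. Adding spanned elements to a set changes neither its rank nor its span.
- If $B\in\mathcal I$ and $B+e\notin\mathcal I$, then $B+e$ contains a unique circuit $K$, and $B+e-x\in\mathcal I$ exactly when $x\in K$. Every $x\in K$ is spanned by $K-x$.
- The *contraction* by $X\in\mathcal I$ is the matroid on $V\setminus X$ with rank function $Z\mapsto r(X\cup Z)-|X|$.

We quote one classical result.

**Lemma 2.1** (Rado, 1942; Edmonds, 1979). *Let the ground set $E$ of a matroid with rank function $\rho$ be partitioned into $E_1,\dots,E_C$, and let $m_1,\dots,m_C\ge0$ be integers. There is an independent set with exactly $m_c$ elements in each $E_c$ if and only if*
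$$\rho\Big(\bigcup_{c\in J}E_c\Big)\ge\sum_{c\in J}m_c\qquad\text{for all }J\subseteq\{1,\dots,C\}.$$
*One can find such a set, or decide that none exists, in polynomial time and $O(|E|+C)$ memory.*

The criterion is Rado's theorem with each $E_c$ listed $m_c$ times. The algorithm is the augmenting path method for unweighted matroid intersection, with arcs of the exchange graph queried as needed (Schrijver, 2003, Chapter 41).

**The FMMSM problem.** The input consists of $f$, a matroid $\mathcal I$ on $V$ with rank function $r$ and rank $k$, a partition of $V$ into colors $V_1,\dots,V_C$, and integers $0\le\ell_c\le u_c$. A set $S$ is *feasible* if $S\in\mathcal I$ and $\ell_c\le|S\cap V_c|\le u_c$ for all $c$. As in the original theorem, a feasible set is assumed to exist. We fix a feasible set $O$ of maximum value and write $\mathrm{OPT}=f(O)$. We may assume $u_c\le k$.

The elements arrive in arbitrary order. The algorithm has oracle access to $f$ and $\mathcal I$, and memory counts stored elements and numbers.

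## 3 Streaming Algorithm

The first pass provides an independence oracle for a matroid $\mathcal I_1$ that accounts for both $\mathcal I$ and the relaxed lower bounds. The second pass finds a valuable set that is independent in $\mathcal I_1$ and in the partition matroid
$$\mathcal I_2=\{X\subseteq V: |X\cap V_c|\le u_c\text{ for all }c\}.$$

### 3.1 First pass: leaving room for the lower bounds

The first pass stores a maximal independent subset $R_c$ of each color. Thus $|R_c|\le k$, and $R_c$ spans $V_c$.

> **Algorithm 1** (first pass)
>
> 1. Set $R_c\leftarrow\emptyset$ for every color $c$.
> 2. When an element $e$ of color $c$ arrives, add it to $R_c$ if $R_c+e\in\mathcal I$.

Let $m_c=\lfloor\ell_c/2\rfloor$. For a set $J$ of colors, write $V_J=\bigcup_{c\in J}V_c$ and $m(J)=\sum_{c\in J}m_c$. Define
$$r_1(X)=\min_{J\subseteq\{1,\dots,C\}}\big\{\,r(X\cup V_J)-m(J)\,\big\}.\tag{1}$$

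**Lemma 3.1.** *The function $r_1$ is the rank function of a matroid $\mathcal I_1$, and $r(X)/2\le r_1(X)\le r(X)$ for all $X\subseteq V$.*

*Proof.* Taking $J=\emptyset$ gives the upper bound. For any $J$, the independent set $O\cap V_J$ has at least $2m(J)$ elements, so $m(J)\le r(X\cup V_J)/2$. Hence every term in (1) is at least $r(X\cup V_J)/2\ge r(X)/2$.

The function $r_1$ is integer-valued and monotone, and we have just seen that $0\le r_1(X)\le|X|$. To check submodularity, let $J$ and $J'$ attain the minimum for $X$ and $X'$. Since $r$ is submodular and monotone,
$$r(X\cup V_J)+r(X'\cup V_{J'})\ge r\big((X\cup X')\cup V_{J\cup J'}\big)+r\big((X\cap X')\cup V_{J\cap J'}\big).$$
Subtracting $m(J)+m(J')=m(J\cup J')+m(J\cap J')$ gives $r_1(X)+r_1(X')\ge r_1(X\cup X')+r_1(X\cap X')$. ∎

**Lemma 3.2.** *Given the sets $R_c$ and a set $X$, one can decide whether $X\in\mathcal I_1$ in polynomial time and $O(k\cdot C)$ additional memory. If $X\in\mathcal I_1$, one also obtains a set $Q$, disjoint from $X$, with $X\cup Q\in\mathcal I$ and $|Q\cap V_c|=m_c$ for all $c$.*

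*Proof.* If $X\notin\mathcal I$, then $X\notin\mathcal I_1$, because $r_1\le r$. Otherwise, contract $X$ in $\mathcal I$ and apply Lemma 2.1 to the sets $E_c=R_c\setminus X$. Since $R_c$ spans $V_c$, Rado's condition reads
$$r(X\cup V_J)-|X|\ge m(J)\qquad\text{for all }J.$$
By (1), this says that $r_1(X)\ge|X|$, that is, $X\in\mathcal I_1$. When it holds, Lemma 2.1 returns the required $Q$. ∎

### 3.2 Second pass: swapping in two matroids

We maintain sets $B_1\in\mathcal I_1$ and $B_2\in\mathcal I_2$. Each element receives a weight $w(e)$ and two prices $p_1(e),p_2(e)$ on arrival, and these never change. An accepted element enters both sets. An element evicted from one set may remain in the other. We use the convention $\min\emptyset=\infty$.

> **Algorithm 2** (second pass)
>
> 1. Set $B_1,B_2\leftarrow\emptyset$.
> 2. When an element $e$ arrives:
>    - Set $w(e)\leftarrow f(e\mid B_1\cap B_2)$.
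>    - For $i=1,2$, set $p_i(e)\leftarrow0$ if $B_i+e\in\mathcal I_i$. Otherwise set $p_i(e)\leftarrow\min\{w(x):x\in B_i,\ B_i+e-x\in\mathcal I_i\}$.
>    - If $w(e)\ge2\,p_1(e)+\frac52\,p_2(e)$, *accept* $e$. That is, for $i=1,2$, add $e$ to $B_i$, and if $B_i$ becomes dependent in $\mathcal I_i$, evict from $B_i$ an element $x$ attaining the minimum above.
> 3. Set $Y\leftarrow B_1\cap B_2$, and obtain $Q$ from Lemma 3.2 with $X=Y$.
> 4. Return the set $S$ consisting of $Y$ and, for each color $c$, any $\max\{0,\,m_c-|Y\cap V_c|\}$ elements of $Q\cap V_c$.

We first check the constraints.

**Lemma 3.3.** *The output satisfies $S\in\mathcal I$ and $m_c\le|S\cap V_c|\le u_c$ for all $c$.*

*Proof.* Since $Y\subseteq B_1\in\mathcal I_1$, the set $Q$ exists, and $S\subseteq Y\cup Q\in\mathcal I$. Also $|S\cap V_c|=\max\{m_c,|Y\cap V_c|\}$, which is at most $u_c$ because $Y\subseteq B_2\in\mathcal I_2$. ∎

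Next we bound the prices of the optimal elements. This is the only place where the lower bounds cost anything.

**Lemma 3.4.** *At the end of the stream, $p_1(O)\le2\,w(B_1)$ and $p_2(O)\le w(B_2)$.*

*Proof.* Fix $i\in\{1,2\}$ and $\theta>0$, and work in the matroid $\mathcal I_i$. We follow the set $H_\theta=\{x\in B_i:w(x)\ge\theta\}$ as $B_i$ changes.

Suppose that $e$ arrives with $p_i(e)\ge\theta$. Then $B_i+e$ contains a circuit $K$, and $p_i(e)$ is the least weight in $K-e$. So $K-e\subseteq H_\theta$, and $H_\theta$ spans $e$ at that moment.

The span of $H_\theta$ never shrinks. Indeed, if $e$ evicts some $x\in H_\theta$, then $w(e)\ge p_i(e)=w(x)\ge\theta$. All elements of the circuit $K$ then have weight at least $\theta$, so the new $H_\theta$ contains $K-x$ and spans $x$.

Hence the final $H_\theta$ spans $O_\theta=\{o\in O:p_i(o)\ge\theta\}$, and $O_\theta$ has rank at most $|H_\theta|$. For $i=2$ this rank is $|O_\theta|$, since $O\in\mathcal I_2$. For $i=1$ it is at least $|O_\theta|/2$ by Lemma 3.1, since $O\in\mathcal I$. The lemma follows by integrating over $\theta$, because
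$$p_i(O)=\int_0^\infty|O_\theta|\,d\theta\qquad\text{and}\qquad w(B_i)=\int_0^\infty|H_\theta|\,d\theta.\qquad∎$$

**Lemma 3.5.** *We have $f(O)\le11\,f(Y)$.*

*Proof.* Let $A$ be the set of all accepted elements. When $e$ arrives, the current set $B_1\cap B_2$ consists of earlier elements of $A$. It also contains every earlier element of $Y$, since evicted elements never return. Expanding $f(Y)$ and $f(A\cup O)$ into marginal values in stream order, submodularity gives
$$f(Y)\ge w(Y)\qquad\text{and}\qquad f(A\cup O)\le w(A)+w(O\setminus A).$$
Every element of $O\setminus A$ failed the acceptance test. By monotonicity and Lemma 3.4,
$$f(O)\le w(A)+2\,p_1(O)+\tfrac52\,p_2(O)\le w(A)+4\,w(B_1)+\tfrac52\,w(B_2).\tag{2}$$

Let $d_i=w(A\setminus B_i)$ be the total weight evicted from $B_i$. Since $Y=B_1\cap B_2$,
$$w(A)\le w(Y)+d_1+d_2,\qquad w(B_1)\le w(Y)+d_2,\qquad w(B_2)\le w(Y)+d_1.\tag{3}$$
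Accepting $e$ evicts weight exactly $p_i(e)$ from $B_i$, so $d_i=p_i(A)$. Summing the acceptance test over $A$ therefore gives $2d_1+\frac52d_2\le w(A)$. With the first inequality of (3), this yields
$$d_1+\tfrac32\,d_2\le w(Y).\tag{4}$$
Substituting (3) into (2) and then using (4), we obtain
$$f(O)\le\tfrac{15}2\,w(Y)+\tfrac72\,d_1+5\,d_2\le\tfrac{15}2\,w(Y)+\tfrac72\big(d_1+\tfrac32\,d_2\big)\le11\,w(Y)\le11\,f(Y).\qquad∎$$

*Proof of Theorem 1.1.* Run Algorithms 1 and 2. Lemma 3.3 gives (i) and (ii). Lemma 3.5 gives (iii), since $Y\subseteq S$ and $f$ is monotone.

The algorithm stores the sets $R_c$, the sets $B_1$ and $B_2$ with their weights, and the workspace of Lemma 3.2. Since $|R_c|\le k$, $|B_1|\le k$ and $|B_2|\le\sum_cu_c\le kC$, the memory is $O(k\cdot C)$. Each arrival needs at most $k+1$ calls to Lemma 3.2, so the running time is polynomial. ∎

### 3.3 Tighter lower bounds

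The choice of $m_c$ matters only through the rank bound in Lemma 3.1, so it is easy to vary.

**Corollary 3.6.** *For every $\varepsilon\in(0,1/2]$, Theorem 1.1 holds with the lower bounds in (ii) replaced by $\lfloor(1-\varepsilon)\ell_c\rfloor$ and with (iii) replaced by $f(S)\ge\frac{2\varepsilon}{11}\,\mathrm{OPT}$.*

*Proof.* Take $m_c=\lfloor(1-\varepsilon)\ell_c\rfloor$. In Lemma 3.1 we now have $m(J)\le(1-\varepsilon)\,r(X\cup V_J)$, and hence $r_1\ge\varepsilon r$. Lemma 3.4 then gives $p_1(O)\le w(B_1)/\varepsilon$. The right-hand side of (2) grows by a factor of at most $1/(2\varepsilon)$, and the rest of the proof is unchanged. ∎

This guarantee is incomparable with that of Mahabadi et al. (2025). It is deterministic and holds in the streaming model. Theirs holds in expectation, but has a better constant and remains meaningful when $\ell_c=1$.

## References

S. Backman, C. Eur and C. Simpson. Simplicial generation of Chow rings of matroids. *Journal of the European Mathematical Society*, 2024.

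A. Badanidiyuru Varadaraja. Buyback problem: approximate matroid intersection with cancellation costs. In *ICALP*, 2011.

A. Chakrabarti and S. Kale. Submodular maximization meets streaming: matchings, matroids, and more. *Mathematical Programming*, 154:225–247, 2015.

C. Chekuri, S. Gupta and K. Quanrud. Streaming algorithms for submodular function maximization. In *ICALP*, 2015.

C. Chekuri, L. Rohwedder, N. Singer, J. Vondrák and R. Zenklusen. Submodular maximization over bipartite perfect matchings and matroid intersection bases. arXiv:2609.21696, 2026.

J. Edmonds. Matroid intersection. *Annals of Discrete Mathematics*, 4:39–49, 1979.

M. El Halabi, S. Mitrović, A. Norouzi-Fard, J. Tardos and J. Tarnawski. Fairness in streaming submodular maximization: algorithms and hardness. In *NeurIPS*, 2020.

M. El Halabi, F. Fusco, A. Norouzi-Fard, J. Tardos and J. Tarnawski. Fairness in streaming submodular maximization over a matroid constraint. In *ICML*, 2023. arXiv:2305.15118.

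M. El Halabi, J. Tarnawski, A. Norouzi-Fard and T.-D. Vuong. Fairness in submodular maximization over a matroid constraint. In *AISTATS*, 2024. arXiv:2312.14299.

T. Fleiner. A matroid generalization of the stable matching polytope. In *IPCO*, 2001.

P. Garg, L. Jordan and O. Svensson. Semi-streaming algorithms for submodular matroid intersection. In *IPCO*, 2021. arXiv:2102.04348.

S. Mahabadi, S. Sarkar and J. Tarnawski. Improved algorithms for fair matroid submodular maximization. In *NeurIPS*, 2025. arXiv:2601.09860.

J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 13:83–89, 1942.

A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
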